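# Mining the Most Significant Patterns in Polynomial Memory: the Price in Expected Tree Expansions Is e

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm TopKWY finds the top-$k$ patterns that pass the Westfall-Young permutation test while expanding only the $N$ testable patterns, but it may need exponential memory. We give a randomized algorithm, BidWY, that always returns the same patterns, with ties at rank $k$ broken in a fixed order. For every fixed $\eta>0$ it makes at most $(e+\eta)N$ expansions in expectation. Its memory is polynomial in the number $n$ of transactions, the depth and degree of the pattern tree, $k$, and the number of permutations. The degree of this polynomial grows as $\eta$ decreases. We also determine the trade-off between total expansions and expansions of untestable patterns. The constant $e$ and this trade-off are optimal, up to $\eta$, among always-correct randomized algorithms that reach patterns only by tree expansions and store at most $2^{n/9}$ of them.

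**Keywords** Statistical pattern mining; top-$k$ patterns; memory-bounded search.

## 1 Introduction

Significant pattern mining looks for patterns, such as itemsets or subgraphs, whose occurrence is associated with a binary class label. The candidates are so numerous that both the multiple testing correction and the search are difficult. Tarone (1990) noted that a discrete test may be unable to reach a given significance threshold. LAMP (Terada et al., 2013) turned this into a pruning rule: patterns of low support are *untestable* and need not be explored.

The threshold, however, is known only when the search ends, so the order of exploration matters. For the permutation procedure of Westfall and Young (1993), WYlight (Llinares-López et al., 2015) explores the patterns depth first. It needs little memory, but it can expand exponentially many untestable patterns. TopKWY (Pellegrina and Vandin, 2020) explores them by decreasing support. Theorems 1 and 2 of that paper show that it returns the top-$k$ significant patterns and expands only the $N$ testable ones. It does so by storing the whole frontier of the search, which can be exponential in the number $n$ of transactions.

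We determine how much of the guarantee of TopKWY can be kept in polynomial memory.

### 1.1 Our Contribution

For $\gamma\in(1,e]$ let
$$\rho(\gamma)=\frac{\gamma}{\ln\gamma},\qquad w(\gamma)=\frac{\gamma-1}{\ln\gamma}-1 .$$

- We give an algorithm, BidWY, that always returns the top-$k$ significant patterns, with ties at rank $k$ broken in a fixed order (Theorem 1).
- For fixed $\gamma$ and $\eta>0$, it makes at most $(\rho(\gamma)+\eta)N$ expansions in expectation, of which at most $(w(\gamma)+\eta)N$ are of untestable patterns. Its memory is polynomial on pattern trees of polynomial depth and degree, such as those of closed itemsets (Theorem 2). For example, $\gamma=e$ gives $\rho=e$, while $\gamma=1.2$ gives $\rho<6.6$ and $w<0.1$.
- We prove a matching lower bound for every $\gamma$. It holds for all always-correct randomized algorithms that treat the pattern tree as a black box and store at most $2^{n/9}$ patterns (Theorem 3).

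To our knowledge, the best earlier worst-case bound in polynomial memory is $O(N\log n)$ expansions. Our results are theoretical: the polynomial that bounds the memory has a large degree, and we report no experiments.

### 1.2 Additional Related Work

Iterative deepening (Korf, 1985) expands no untestable pattern, but may make order $nN$ expansions. Mahanti et al. (1992) showed that a limited-memory search that respects best-first order cannot always make $O(N)$ expansions. Several methods raise the threshold faster by predicting the growth of the tree (Sarkar et al., 1991; Burns and Ruml, 2013; Hatem et al., 2015). Their guarantees, where given, need regularity assumptions.

The closest work is IBEX (Helmert et al., 2019), which combines budgeted depth-first passes with a binary search on the threshold. With supports as costs it gives the $O(N\log n)$ bound above, using a single depth-first stack. We remove the logarithm by using polynomially many stacks. In the stricter model of Karp et al. (1986), where every move along an edge is charged, Borst et al. (2023) obtain expected cost $O(N\log^3N)$ in logarithmic space. FSR (Pellegrina and Vandin, 2024) reduces the number of resampled datasets, but computes a different threshold and hence a different output.

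Randomly shifted geometric bids, and the optimality of their ratio $e$, are known from online bidding (Chrobak et al., 2008). Both of our bounds use that analysis. In bidding, however, the cost of a bid is known beforehand, whereas the cost of a depth-first pass is not. Our random caps address this. They have a small hazard rate on a logarithmic scale, in the spirit of the random radii used for metric decompositions (Bartal, 1996).

## 2 Background and Problem Definition

### 2.1 Significant Pattern Mining

A dataset has $n$ transactions with binary labels. The patterns are the nodes of a finite rooted ordered tree. Each pattern $S$ has a *cover*, the set of transactions containing it, whose size is its *support* $x_S$. The cover of a child is contained in that of its parent. Every root-to-leaf path has at most $D$ nodes, and every node has at most $d$ children, where $d\ge1$.

An *expansion* of $S$ returns its children and their covers. Repeated expansions of a pattern are counted separately.

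Let $p_S$ be the $p$-value of $S$ under the two-sided Fisher exact test. Let $\psi(x)$ be the least $p$-value attainable with support $x$, and let $\hat\psi(x)=\min_{x'\le x}\psi(x')$.

### 2.2 Westfall-Young Permutation Testing

We are given $\alpha\in(0,1)$ and $j_p$ permutations of the labels. We regard the permutations as fixed, so expectations in our theorems are over the algorithm's own random choices. A *test* of $S$ computes its $p$-values under the real labels and all permuted labels.

Let $p^{(j)}_{\min}$ be the least $p$-value of any pattern under permutation $j$. The corrected threshold $\delta(\alpha)$ is the $(\lfloor\alpha j_p\rfloor+1)$-th smallest of these minima. The estimated family-wise error rate at a threshold $\delta$ is at most $\alpha$ exactly when $\delta<\delta(\alpha)$.

### 2.3 Problem Definition

Let $p^{(k)}$ be the $k$-th smallest $p_S$, or $\infty$ if there are fewer than $k$ patterns. Define
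$$\delta_m=\min\{\delta(\alpha),p^{(k)}\},\qquad TSP=\{S: p_S<\delta(\alpha),\ p_S\le p^{(k)}\}.$$
The task is to return $TSP$. If ties make $|TSP|>k$, we ask for its first $k$ members, ordered by $p$-value and then by preorder. A pattern is *testable* if $\hat\psi(x_S)\le\delta_m$, and $N$ is the number of testable patterns. Any remaining tied patterns can be listed afterwards by one depth-first pass of $N$ expansions.

Let $\delta_1<\dots<\delta_K$ be the values of $\hat\psi$, so $K\le n+1$, and put $\delta_{K+1}=\infty$. The *level* of $S$ is the index $\ell$ with $\hat\psi(x_S)=\delta_\ell$. Levels do not decrease from parent to child. The testable patterns are those of level at most $\lambda$, where $\lambda$ is the unknown index with $\delta_\lambda\le\delta_m<\delta_{\lambda+1}$.

During a search we keep the running minimum for each permutation and the best $k$ distinct patterns tested so far. Testing a pattern twice does not change these data. Let $\hat\delta$ be the value of $\delta_m$ computed from them.

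**Lemma 1** *Suppose that all patterns of level at most $\ell$ have been tested. Then $\hat\delta<\delta_{\ell+1}$ if and only if $\ell\ge\lambda$. In that case the answer computed from the tested patterns is correct.*

*Proof* Under every labeling, an untested pattern has $p$-value at least $\delta_{\ell+1}$. So each running minimum agrees with its true value after truncation at $\delta_{\ell+1}$. The same then holds for the order statistics $\delta(\alpha)$ and $p^{(k)}$, and for $\delta_m$. This proves the equivalence. If $\delta_m<\delta_{\ell+1}$, every pattern with $p_S\le\delta_m$ has been tested, and its comparisons with $\delta(\alpha)$ and $p^{(k)}$ are exact. □

## 3 BidWY Algorithm

Fix $\gamma\in(1,e]$ and $\eta\in(0,1]$, and write $\rho=\rho(\gamma)$ and $w=w(\gamma)$. Note that $\rho\ge e$ and $1+w<2$. We assume exact real arithmetic and sampling.

### 3.1 Main Strategy

If we knew the number of patterns at each level, we could make depth-first passes whose sizes follow a randomly shifted geometric sequence. Sampling estimates these numbers when the tree grows in many places at once, but it misses rare large subtrees.

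BidWY therefore cuts the tree into pieces and gives each piece a random cap on the cost of a pass. Pieces created together form a *cohort*, which forecasts its capped growth by sampling and schedules its own passes. A piece that exceeds its cap is evicted, cut again, and placed in a new cohort. The law of the caps makes evictions cheap on every tree.

**Pieces.** A *piece* $I$ is an interval of the preorder of the tree. Let $N_I(L)$ be the number of its patterns of level at most $L$. The operation `scan`$(I,L,c)$ expands these patterns in preorder, stopping after at most $c$ expansions. It costs $\min\{N_I(L),c\}$ expansions, and it *fails* if $N_I(L)>c$. Section 6 implements it with $O(Dd)$ stored patterns per piece.

**Parameters.** Set
$$\theta=\frac1{\lceil25\rho^2/\eta\rceil},\quad Q=\lceil e^{1/\theta^2}\rceil,\quad \zeta=\frac{\theta^2}{Q^2},\quad \pi=\frac{\zeta\theta}{K^3},\quad R=\Big(\frac{2K}{\theta^2}\Big)^{1/\theta},\quad M=\frac{RK^7}{\zeta^4\theta}.$$
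In particular $\theta\le1/8$ and $3\rho\theta\le1/2$.

**Runs.** BidWY draws $V$ uniformly from $[0,1)$. It then makes independent runs from scratch, with budgets $B_i=\lfloor Q^{i+V}\rfloor$ for $i=0,1,\dots$, until one returns. A run with budget $B$ is abandoned as soon as it has made $B$ expansions.

If $B<M$, the run is a best-first search. It repeatedly expands and tests a frontier pattern of least level $\ell$, and returns when the frontier is empty or $\hat\delta<\delta_\ell$. If $B\ge M$, the run is Algorithm 1, with
$$b=\lfloor B/M\rfloor,\qquad z=Rb\le\zeta^4\theta B/K^7,\qquad \Delta=\zeta B/K .$$

**Caps.** A cap is a random integer $c\in[b,z]$ with
$$\Pr(c\ge m)=\min\{1,(b/m)^\theta\}\qquad(1\le m\le z).$$
For integers $m\ge0$ define
$$\varphi(m)=\mathbb E\min\{m,c\},\qquad \omega(m)=\varphi(m)+\frac\theta K\min\{m,z\}.$$
The function $\omega$ is nondecreasing, depends only on $\min\{m,z\}$, and is at most $2\min\{m,z\}$.

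**Forecasts.** The *profile* of a cohort $C$ is
$$f_C(L)=\sum_{I\in C}\omega(N_I(L)).$$
Sums over $C$ always include all the pieces with which it was created.

The procedure `forecast`$(C)$ samples each piece independently with probability $\pi$. Let $\tilde f_C(L)$ be $1/\pi$ times the sum of $\omega(N_I(L))$ over the sample. The procedure returns the positive nondecreasing function
$$\hat f_C(L)=\min\{\tilde f_C(L),2B\}+\Delta .$$
For each $L$, it computes this value by calling `scan`$(I,L,z)$ on the sampled pieces, stopping once the sum of their $\omega$ values reaches $2\pi B$. It performs no tests.

**Bids.** Each cohort has its own grid $\Gamma_C=\{\gamma^{U+i}:i\in\mathbb Z\}$, with $U$ uniform on $[0,1)$. It also has a *mark* $m_C$, the level up to which its remaining pieces have been tested.

**Algorithm 1:** one run of BidWY with budget $B\ge M$

Start with no cohorts and with a set $\mathcal E$ containing one piece, the whole tree. For rounds $\ell=1,\dots,K$:

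1. For each cohort $C$ with $m_C=\ell-1$:
   - Let the *bid* $y$ be the least point of $\Gamma_C$ with $y\ge\hat f_C(\ell)$.
   - Set $m_C\leftarrow\max\{L\le K:\hat f_C(L)\le y\}$.
   - Call `scan`$(I,m_C,c_I)$ on each piece $I$ of $C$ not yet evicted. If the call fails, evict $I$ and put it in $\mathcal E$.
2. Call `scan`$(I,\ell,\infty)$ on each $I\in\mathcal E$, cutting $I$ after every $b$-th expansion. The resulting pieces form a new, possibly empty, cohort $C$ with $m_C=\ell$. Empty $\mathcal E$.
3. Compute $\hat f_C$ by `forecast`$(C)$. Independently draw $\Gamma_C$ and a cap $c_I$ for each $I\in C$.
4. If $\hat\delta<\delta_{\ell+1}$, return the answer computed from the tested patterns.

In steps 1 and 2, an expanded pattern is tested if and only if its level is at least $\ell$.

### 3.2 Analysis

**Theorem 1 (Correctness of BidWY)** *Every run that is not abandoned returns the correct answer. If it is a run of Algorithm 1, it returns in round $\lambda$.*

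*Proof* For best-first runs this follows from Lemma 1. For Algorithm 1, the following hold after round $\ell$:

- The pieces not yet evicted partition the tree.
- Every mark is at least $\ell$.
- In each of these pieces, all patterns up to the mark of its cohort have been tested.

Indeed, by induction all levels below $\ell$ were tested before the round. A successful scan in step 1 then completes its piece up to the new mark, and step 2 completes each evicted piece up to level $\ell$. Lemma 1 now applies to step 4. □

The output therefore has the same statistical guarantees as that of TopKWY. The next theorem is our main result.

**Theorem 2 (Efficiency of BidWY)** *Let $X$ be the number of expansions made by BidWY, $W$ the number of expansions of untestable patterns, and $Y$ the number of tests. On every input,*
$$\mathbb EX\le(\rho+\eta)N,\qquad \mathbb EW\le(w+\eta)N,\qquad \mathbb EY\le(1+w+\eta)N .$$
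*Besides the input, the $j_p$ running minima and $k$ candidates, BidWY always stores $O(Dd\,n^{7+\lceil25\rho^2/\eta\rceil})$ patterns and numbers. The hidden constant depends only on $\gamma$ and $\eta$.*

We first analyze the caps, the forecasts and a single run.

**Lemma 2** *For every integer $m\ge0$, $\ \mathbb E\big[c\,\mathbb 1[c<m]\big]\le\theta\,\omega(m)$.*

*Proof* For $m\le b$ the left side is zero. For $b<m\le z$,
$$\varphi(m)=\sum_{i=1}^m\Pr(c\ge i)\le\int_0^m(b/t)^\theta\,dt=\frac{m\Pr(c\ge m)}{1-\theta}.$$
The left side equals $\varphi(m)-m\Pr(c\ge m)$, so it is at most $\theta\varphi(m)$. For $m>z$ it equals
$$\varphi(z)\le 2zR^{-\theta}=\theta^2z/K\le\theta\,\omega(m).\qquad\square$$

Call a forecast *accurate* if, for all $L$,
$$\min\{f_C(L),2B\}\le\hat f_C(L)\le\min\{f_C(L),2B\}+2\Delta. \tag{1}$$

**Lemma 3** *For any cohort, `forecast` makes at most $3\zeta B/K$ expansions, and it is inaccurate with probability at most $8\zeta/K$.*

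*Proof* A call `scan`$(I,L,z)$ costs at most $(K/\theta)\,\omega(N_I(L))$ and at most $z$. Each level therefore costs at most $2\pi BK/\theta+z\le3\zeta B/K^2$.

Fix $L$ and write $f=f_C(L)$. The variable $\tilde f=\tilde f_C(L)$ has mean $f$ and variance at most $2zf/\pi$. If $f\le4B$, a violation of (1) requires $|\tilde f-f|>\Delta$. By Chebyshev's inequality this has probability at most
$$\frac{8zB}{\pi\Delta^2}\le\frac{8\zeta}{K^2}.$$
If $f>4B$, a violation requires $\tilde f<2B<f/2$. This has probability at most $8z/(\pi f)\le 2z/(\pi B)$, which is smaller still. Summing over the $K$ levels proves both claims. □

We also use the standard identity for a random grid. For $0\le u\le v$,
$$\mathbb E\sum_{y\in\Gamma_C\cap[u,v)}y=\int_{\{t:\ u\le\gamma^t<v\}}\gamma^t\,dt=\frac{v-u}{\ln\gamma}. \tag{2}$$
Taking $v=\gamma u$ with $u>0$ shows that the least grid point that is at least $u$ has mean $(1+w)u$.

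**Lemma 4** *In a run with budget $B\ge N/\theta$, the expected numbers of expansions, expansions of untestable patterns, and tests exceed $\rho N$, $wN$ and $(1+w)N$, respectively, by at most $8\rho(\theta N+\zeta B)$.*

*Proof* By Lemma 1, a best-first run expands only testable patterns, each once. So assume $B\ge M$.

Consider an *ideal run* that is never abandoned and in which every inaccurate forecast is replaced by $\min\{f_C,2B\}+\Delta$. There are at most $K$ cohorts, so a replacement occurs with probability at most $8\zeta$. When none occurs, the real run is an initial part of the ideal one. Each of the three expectations for the real run thus exceeds its ideal value by at most $8\zeta B$.

Forecasts cost at most $3\zeta B$ expansions in total. We now count the remaining work of the ideal run in terms of the finite quantity
$$H=\mathbb E\sum_C\hat f_C(\lambda).$$

*One cohort.* Condition on the history up to the creation of $C$ in round $\ell\le\lambda$, and on $\hat f_C$. The ideal run ends in round $\lambda$. The successive marks of $C$, including the final mark $L_C\ge\lambda$, therefore depend only on $\Gamma_C$. In particular, they are independent of the caps of $C$.

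The bids of $C$ are distinct grid points in $[\hat f_C(\ell),\gamma\hat f_C(\lambda))$. Since its pieces are disjoint, $f_C(\lambda)\le2N$, and so
$$\gamma\hat f_C(\lambda)\le e(2N+2\Delta)<2B .$$
By (1), a bid $y$ that produces the mark $L$ satisfies $f_C(L)\le y$. Averaged over the caps, its scans cost at most $\sum_{I\in C}\varphi(N_I(L))\le f_C(L)\le y$.

The scans that created $C$ cost $\sum_{I\in C}N_I(\ell)\le f_C(\ell)\le\hat f_C(\ell)$. Here we use $N_I(\ell)\le b$ and $\varphi(m)=m$ for $m\le b$. By (2) and $\ln\gamma\le1$, the expected cost of the cohort is at most
$$\hat f_C(\ell)+\frac{\gamma\hat f_C(\lambda)-\hat f_C(\ell)}{\ln\gamma}\le\rho\,\hat f_C(\lambda). \tag{3}$$
If $\ell<\lambda$, the last bid is the least grid point that is at least $\hat f_C(\lambda)$. If $\ell=\lambda$, then $L_C=\lambda$. In both cases
$$\mathbb E f_C(L_C)\le(1+w)\hat f_C(\lambda). \tag{4}$$

*Evictions.* A piece $I\in C$ is evicted if and only if $c_I<N_I(L_C)$. Put
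$$Z=\sum_{I\text{ evicted}}c_I,\qquad F=\sum_C\sum_{I\in C}\min\{N_I(L_C),c_I\}.$$
Since $L_C$ is independent of the caps of $C$, Lemma 2 and (4) give
$$\mathbb EZ\le\theta(1+w)H\le2\theta H,\qquad \mathbb EF\le(1+w)H. \tag{5}$$

*Bounding $H$.* The pieces that are never evicted partition the tree, so their values $N_I(\lambda)$ sum to exactly $N$. Hence
$$\mathbb E\sum_C\sum_{I\in C}\varphi(N_I(\lambda))=\mathbb E\sum_C\sum_{I\in C}\min\{N_I(\lambda),c_I\}\le N+\mathbb EZ .$$
The second term of $\omega$ contributes at most $\theta N/K$ to each $f_C(\lambda)$. With (1) and (5), this gives $H\le N+2\theta H+\theta N+2\zeta B$. Since $\theta\le1/8$,
$$H\le(1+4\theta)N+3\zeta B. \tag{6}$$

*The three counts.* By (3), the expected number of expansions is at most $\rho H$.

Only the last scan of a piece can expand untestable patterns. A surviving piece contributes $N_I(L_C)-N_I(\lambda)$ such expansions, and an evicted piece contributes at most $c_I$. Their total is at most $F-N$.

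Attribute the tests of step 2 to the new pieces. Successive scans of a piece test disjoint ranges of levels, so a surviving piece accounts for at most $N_I(L_C)$ tests. An evicted piece accounts for at most $c_I$ tests before its failed scan and at most $c_I$ during it. There are thus at most $F+Z$ tests.

For the real run, the three expectations are therefore at most
$$\rho H+11\zeta B,\qquad (1+w)H-N+11\zeta B,\qquad (1+w+2\theta)H+8\zeta B.$$
Substituting (6) and using $\rho\ge e$, $1+w<2$ and $\theta\le1/8$ proves the lemma. □

*Proof of Theorem 2* Let $i_0$ be the first index with $Q^{i_0+V}\ge N/\theta$. By (2) with base $Q$, the earlier runs cost at most $N/(\theta\ln Q)\le\theta N$ expansions in expectation.

Now condition on $V$. For $j\ge0$,
$$Q^jN/\theta\le B_{i_0+j}\le Q^{j+1}N/\theta,\qquad\text{so}\qquad \zeta B_{i_0+j}\le\theta Q^{j-1}N .$$
By Lemma 4, run $i_0$ exceeds each of the three targets $\rho N$, $wN$ and $(1+w)N$ by at most $16\rho\theta N$ in expectation.

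If run $i_0+j$ starts, it makes at most $2\rho N+8\rho\zeta B_{i_0+j}$ expansions in expectation. By Markov's inequality it is abandoned with probability at most $2\rho\theta Q^{-j}+8\rho\zeta$. This is at most $3\rho\theta$ for $j=0$, and at most $3\rho\theta/Q$ for $j\ge1$.

So for $j\ge1$, run $i_0+j$ starts with probability at most $(3\rho\theta)^jQ^{1-j}$, and then has expected cost at most $3\rho Q^{j-1}N$. Together these runs cost at most
$$3\rho N\sum_{j\ge1}(3\rho\theta)^j\le18\rho^2\theta N .$$
In every run, the number of expansions bounds the other two counts. Each total excess is therefore at most
$$(1+16\rho+18\rho^2)\theta N\le25\rho^2\theta N\le\eta N.$$
In particular, BidWY terminates with probability 1.

It remains to bound the memory. A best-first run stores $O(Md)$ patterns. In Algorithm 1 each cut requires $b$ expansions, so at most $1+B/b\le2M+1$ pieces exist at any time. Each needs $O(Dd)$ patterns and numbers, and the forecasts need $O(K^2)$ numbers. Finally, $M=O(K^{7+1/\theta})$ and $K\le n+1$. □

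## 4 A Matching Lower Bound

A *black-box algorithm with $s$ cells* knows $k$, $\alpha$, and the real and permuted labels. It learns about the tree only through expansions. Between expansions it keeps at most $s$ patterns besides the root, and it may expand only these patterns or the root. A pattern can be placed in a cell only when an expansion of its parent returns it. All other memory and computation are free. The algorithm may be randomized, but its answer must always be correct. BidWY is of this kind.

**Theorem 3 (Optimality of BidWY)** *For every $\gamma\in(1,e]$ and $\eta\in(0,1]$ there are $k$ and $n_0$ with the following property. Let $n\ge n_0$ be a multiple of 8, and let the classes be balanced. For all but a fraction $j_p2^{1-n/8}$ of the choices of the permutations, and every black-box algorithm with at most $2^{n/9}$ cells, there is a binary pattern tree of depth at most $n$ on which*
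$$\mathbb EX>(\rho(\gamma)-\eta)N\qquad\text{or}\qquad\mathbb EW>w(\gamma)N .$$
*For $\gamma=e$, the tree can be chosen so that the first inequality holds.*

*Proof* We construct many long paths, each of which forces the algorithm to play a bidding game. Decoy patterns hide the level at which the search ends.

*Constants.* Let $a=\gamma\ln\gamma-\gamma+1\in(0,1]$. Direct calculation and the concavity of the logarithm give
$$a\rho+(1-a)(1+w)=\gamma,\qquad g-1+a\ge\gamma\ln g\quad(g>0). \tag{7}$$
Put $\gamma'=\gamma-a\eta$. Choose an integer $\Lambda$ large, and then $\xi>0$ and a power $\beta$ of $1/2$ small, so that
$$(1-\xi)(1-2\beta\Lambda)\,\gamma(\ln\Lambda-1)-\xi\Lambda^2>\gamma'(\ln\Lambda+5). \tag{8}$$

Choose an integer $\mu_\Lambda$ with $(1-\beta)^{\mu_\Lambda}\le\xi$, and put $\nu_\Lambda=0$. For $t=\Lambda-1,\dots,1$, put $\nu_t=\sum_{i>t}\mu_i$. Then choose $\mu_t$ so that $\mathrm{Bin}(\mu_t,1-\beta)$ and $\mathrm{Bin}(\mu_t+\nu_t,1-\beta)$ have total variation distance less than $\xi$. This is possible: by unimodality, the distance is at most $\nu_t$ times the largest atom of the first law, which tends to 0 as $\mu_t$ grows.

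Set $k=\sum_t\mu_t$. Write $n=8q$ and $P=2^q$, and take $n$ large in terms of all these constants.

*The trees.* Divide the $4q$ transactions of class 1 into $q$ pairs, a set $G$ of size $q$, and a list $r_1,\dots,r_q$. Fix a transaction $o$ of class 0. A random permutation of the labels is constant on $G$ with probability at most $2^{1-q}$. We assume that none of the $j_p$ permutations is.

The top of the tree is a complete binary tree with $P$ leaves. Its root covers all transactions, and its $i$-th branching removes one or the other member of the $i$-th pair.

Below each leaf hangs a path with nodes of *ranks* $1,\dots,\Lambda$. The node of rank $t$ covers the $q$ remaining pair members, $G$, $o$, and $r_1,\dots,r_{\Lambda+1-t}$. It may have an additional leaf child, a *witness of rank $t$*, whose cover is obtained by removing $o$.

We check that the witnesses are the most significant patterns. For $1\le x\le4q$,
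$$\psi(x)=2\binom{4q}{x}\Big/\binom{8q}{x}.$$
This is strictly decreasing, and $\psi(x-1)\le5\psi(x)$ for $x\le3q$. Path nodes and witnesses have supports $x$ with $2q<x\le2q+\Lambda+1$. If such a cover contains both labels, its $p$-value is at least
$$4q\binom{4q}{x-1}\Big/\binom{8q}{x}\ge q\,\psi(x)\ge q\,5^{-\Lambda-1}\psi(2q)\ge\psi(2q).$$
A top node omits at most $q$ transactions, so its $p$-value under any labeling is at least $\psi(q)$.

Thus all permuted $p$-values, and all real $p$-values of non-witnesses, are at least $\psi(2q)$. A witness of rank $t$ has real $p$-value $\psi(2q+\Lambda+1-t)<\psi(2q)$, which increases with $t$.

Under the distribution $\mathcal P_t$, there are $\mu_i$ witnesses of each rank $i\ne t$ and $\mu_t+\nu_t$ witnesses of rank $t$. Their sets of paths are chosen uniformly, independently for each rank. Exactly $k$ witnesses have rank at most $t$, and they form $TSP$. The testable patterns are these witnesses, the top nodes, and the path nodes of rank at most $t+1$. Hence $N\le(t+4)P$.

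*Hiding $t$.* Let $\tau_t$ be the number of expansions made when $(1-\beta)P$ distinct path nodes of rank $t$ have first been expanded. Let $J_t$ be the number of distinct path nodes expanded by then. Define
$$\Phi_t=a\min\{\tau_t,P\Lambda^2\}+(1-a)J_t,$$
with $\Phi_t=0$ if that moment never comes. Then $0\le\Phi_t\le P\Lambda^2$ and $\Phi_t\le aX+(1-a)(N+W)$.

Suppose that $\mathbb EX\le(\rho-\eta)N$ and $\mathbb EW\le wN$ on all our trees. For $\gamma=e$ we have $a=1$, and only the first assumption is needed. By (7),
$$\mathbb E_{\mathcal P_t}\Phi_t\le\gamma'(t+4)P .$$

List the path nodes of rank $t$ in order of first expansion, with unexpanded ones last in a fixed order, and record whether each has a witness. The execution up to $\tau_t$ is determined by the algorithm's coins, the witnesses of other ranks, and the first $(1-\beta)P$ entries of this record.

Given the coins and the other witnesses, these entries are a sample without replacement. Their order is uniform given their sum. Under $\mathcal P_\Lambda$ and $\mathcal P_t$, the laws of that sum converge, as $P\to\infty$, to the two binomial laws chosen above. For large $n$, the laws of $\Phi_t$ under the two distributions therefore have total variation distance at most $\xi$. So, for every $t\le\Lambda$,
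$$\mathbb E_{\mathcal P_\Lambda}\Phi_t\le\gamma'(t+4)P+\xi\Lambda^2P. \tag{9}$$

*Reduction to bidding.* Under $\mathcal P_\Lambda$ all witnesses must be reported. The algorithm cannot stop before $\tau_\Lambda$ with a witness of rank $\Lambda$ unseen: moving that witness to another unexpanded node would change the answer without changing the execution. All $\mu_\Lambda$ such witnesses lie among the first $(1-\beta)P$ entries with probability at most $(1-\beta)^{\mu_\Lambda}\le\xi$. Hence, with probability at least $1-\xi$, all the moments $\tau_1<\dots<\tau_\Lambda$ occur.

On this event, call a path *regular* if two conditions hold for every $t$: its node of rank $t$ has been expanded by time $\tau_t$, and none of its nodes is kept in a cell just after that time. At most $\Lambda(\beta P+2^{n/9})\le2\beta\Lambda P$ paths are not regular.

Fix a regular path. Let $h_t\ge t$ be the largest rank expanded on it by time $\tau_t$, with $h_0=\tau_0=0$. If $h_t>h_{t-1}$, all its nodes of ranks $1,\dots,h_t$ were expanded between $\tau_{t-1}$ and $\tau_t$, since none was stored at $\tau_{t-1}$. The number of expansions on this path by time $\tau_t$ is therefore at least the sum $A_t\le\Lambda^2$ of the distinct values among $h_1,\dots,h_t$. Consequently, $\Phi_t$ is at least the sum of $aA_t+(1-a)h_t$ over the regular paths.

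Use weights $v_t=1/t-1/(t+1)$ for $t<\Lambda$, and $v_\Lambda=1/\Lambda$. Then $\sum_{t\ge j}v_t=1/j$ and $\sum_tv_t(t+4)\le\ln\Lambda+5$.

Let $0=y_0<y_1<\dots<y_m=\Lambda$ be the distinct values among $h_0,\dots,h_\Lambda$, and put $u_i=y_i+1$. For $t\ge u_{i-1}$ we have $h_t\ge y_i$, so $A_t$ includes $y_i$. Using (7),
$$\begin{aligned}
\sum_tv_t\big(aA_t+(1-a)h_t\big)&\ge\sum_{i=1}^m y_i\Big[\frac a{u_{i-1}}+(1-a)\Big(\frac1{u_{i-1}}-\frac1{u_i}\Big)\Big]\\
&=\sum_{i=1}^m\Big(1-\frac1{u_i}\Big)\Big(\frac{u_i}{u_{i-1}}-1+a\Big)\\
&\ge\gamma\sum_{i=1}^m\Big(1-\frac1{u_i}\Big)\ln\frac{u_i}{u_{i-1}}\\
&\ge\gamma\int_1^{\Lambda+1}\Big(1-\frac1u\Big)\frac{du}u\ \ge\ \gamma(\ln\Lambda-1).
\end{aligned}$$
Summing over the regular paths gives
$$\sum_tv_t\,\mathbb E_{\mathcal P_\Lambda}\Phi_t\ge(1-\xi)(1-2\beta\Lambda)\,\gamma(\ln\Lambda-1)P .$$
By (9), the left side is at most $\gamma'(\ln\Lambda+5)P+\xi\Lambda^2P$. This contradicts (8). □

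On these trees, a search by decreasing support holds all $2^{n/8}$ leaves of the top tree in its queue at once. Moreover, $\rho(\gamma)\to\infty$ as $\gamma\to1$. A black-box algorithm that, like TopKWY, avoids all untestable patterns and makes $O(N)$ expansions must therefore use exponential memory in the worst case, even with randomization.

## 5 Extensions of BidWY

The proofs of Theorems 1 and 2 use only two facts about levels: they do not decrease along paths, and Lemma 1 holds.

### 5.1 Tighter Pruning Bounds

Following the optimistic estimates of Morishita and Sese (2000), let $\kappa(S)$ be the least $p$-value of any subset of the cover of $S$, under the real labels or any permuted labels. This bound does not decrease along paths. It lies between $\hat\psi(x_S)$ and every $p$-value of $S$, and it takes values in a known set of size at most $(n+1)^2$.

Define levels and testability by $\kappa$. Theorems 1 and 2 then hold with $N=|\{S:\kappa(S)\le\delta_m\}|$, which is never larger than before, and with the exponent of $n$ doubled. Each expansion must now compute the permuted class counts of the children.

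### 5.2 Controlling the Generalized FWER

For the generalized family-wise error rate, $p_{\min}^{(j)}$ is replaced by the $g$-th smallest $p$-value under permutation $j$. If we keep the best $g$ distinct patterns for each permutation, the proof of Lemma 1 is unchanged. Theorems 1 and 2 thus hold for this variant, with $gj_p$ additional stored patterns.

## 6 Implementation Details

It remains to implement `scan`. Every piece begins either at the root or immediately after a previously expanded pattern $S$. In the latter case we store the *stack* of $S$: the path from the root to $S$, with the list of children of every node on it, including $S$. We record the right endpoint of the piece by its sequence of child indices. Preorder comparisons are lexicographic comparisons of such sequences.

**Lemma 5** *For any $L$, the first pattern after $S$ in preorder with level at most $L$, if there is one, appears in the stack of $S$.*

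*Proof* Let $S'$ be that pattern. Its parent precedes it and has level at most $L$, so the parent does not come after $S$. The subtree of the parent is an interval of the preorder that contains $S'$, and hence it contains $S$. The parent therefore lies on the stored path. □

We can thus find the next pattern of a scan, and decide whether it belongs to the piece, without any expansion. Truncating the stack at its parent and expanding it produces its own stack. A scan works on a copy of the stored stack, and a cut saves the current one. This gives the expansion and memory costs stated in Section 3.1.

## 7 Conclusion

On pattern trees of polynomial depth and degree, the top-$k$ significant patterns can be found in polynomial memory with $(e+\eta)N$ expected expansions, for every fixed $\eta>0$. For black-box algorithms, the curve $(w(\gamma),\rho(\gamma))$ gives the optimal trade-off between untestable and total expansions.

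Two questions remain open. The first is whether the factor $e+o(1)$ can be attained with memory bounded by one fixed polynomial. The second is whether algorithms that exploit a particular pattern language, such as itemsets, can beat the black-box bound.
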